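# A counterexample and a short proof of a corrected convergence theorem for the variational inclusion problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine Tianchai's strong convergence theorem for an inertial viscosity forward–backward method composed with a nonexpansive mapping $S$. The theorem is false as printed, already on the real line. We prove that, under its hypotheses, its conclusion holds if and only if $x_{n+1}-x_n$ tends weakly to zero. The same argument gives the conclusion if $S$ is averaged, or if the viscosity parameters satisfy $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. The proof telescopes one inequality and takes one weak limit of weighted means.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** Variational inclusion problem; Forward–backward splitting; Viscosity method; Halpern iteration

## 1 Introduction

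Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:H\to H$ and a set-valued operator $B$ on $H$, the variational inclusion problem asks for a point $x^*$ with

$$0\in Ax^*+Bx^*. \tag{1.1}$$

If $B$ is maximal monotone and $\lambda>0$, the solutions are the fixed points of the forward–backward mapping

$$T_\lambda=J_\lambda(I-\lambda A),\qquad J_\lambda=(I+\lambda B)^{-1}.$$

To find a solution that is also fixed by a nonexpansive mapping $S$, Cholamjiak et al. [2] combined this mapping with inertia, a viscosity term and a Mann relaxation. Tianchai [1, Theorem 3.1] removed the relaxation, allowed errors, and stated the following.

**Theorem T (as claimed in [1]).** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone, $B$ maximal monotone with $D(B)\subset C$, $S:C\to C$ nonexpansive, and $f:C\to C$ a $k$-contraction. Suppose that $\Omega:=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)\neq\emptyset$. Starting from $x_0,x_1\in C$, define for $n\ge1$*

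$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=S\big(\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}(y_n-\lambda_nAy_n+e_n)\big),\end{cases}\tag{1.2}$$

*where $\alpha_n\in(0,1)$, $e_n\in H$, $0\le\theta_n\le\theta<1$, and*

- (C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (C2) $0<a\le\lambda_n\le b<2\alpha$;
- (C3) $\|e_n\|/\alpha_n\to0$;
- (C4) $\sum\|e_n\|<\infty$ *and* $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

*Then $\{x_n\}$ converges strongly to the point $x^*=P_\Omega f(x^*)$.*

**Theorem T cannot be proved at its printed strength, because it is false.** In Example 3.2 all its hypotheses hold with $H=\mathbb R$ and $\Omega=\{0\}$, while the iterates accumulate at $1$ and $-1$.

The obstruction comes from Halpern's iteration [3], to which (1.2) reduces, after a change of variable, when $f$ is constant and $A,B,\theta_n,e_n$ vanish. The convergence theorems for that iteration supplement (C1). Wittmann [4] assumes $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and Xu [5] assumes $\alpha_{n+1}/\alpha_n\to1$. Chidume and Chidume [6] and Suzuki [7] take the mapping to be averaged, and Jung [8] assumes weak asymptotic regularity. To the best of our recollection, the insufficiency of (C1) alone was shown by Suzuki [9], and we claim no novelty for that phenomenon.

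In this paper, we prove that any one of these additions repairs Theorem T. Weak asymptotic regularity is also necessary, so the corrected theorem covers every instance in which the original conclusion is true. No regularity of $\{\lambda_n\}$ is needed beyond (C2). By comparison, the closely related theorem of Iiduka and Takahashi [10] for variational inequalities also assumes $\sum|\lambda_{n+1}-\lambda_n|<\infty$.

The usual proofs of such results either estimate $\|x_{n+1}-x_n\|$ recursively or use a subsequence lemma such as those of Maingé [11] and He and Yang [12]. The argument in [1] is of the second kind and needs two recursive inequalities. We use neither device. We sum a single inequality, which bounds $\|x_{n+1}-x^*\|^2$ by an affine function of a weighted mean, and we identify the weak cluster points of that mean. The identification uses the classical computation behind the nonlinear ergodic theorem [13, 14]. Means were also used for Halpern's iteration by Shioji and Takahashi [15], in the form of Banach limits.

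## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k\in(0,1)$. It is *averaged* if it equals $(1-\beta)I+\beta N$ for some $\beta\in(0,1)$ and some nonexpansive $N$ with values in $H$. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in H.$$

Besides elementary Hilbert space theory, we use two textbook facts. The resolvent of a maximal monotone operator $B$ is a nonexpansive mapping of $H$ into $D(B)$. The fixed point set of a nonexpansive mapping on a closed convex set is closed and convex.

The next two estimates are known (see [16] and [17], respectively), and we include their proofs.

**Lemma 2.1.** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone. Let $0<a\le\lambda\le b<2\alpha$ and $c=1-b/(2\alpha)$. For all $x,y\in H$,*

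(i) $\|T_\lambda x-T_\lambda y\|^2+c\|(x-T_\lambda x)-(y-T_\lambda y)\|^2\le\|x-y\|^2$;

(ii) $\|x-T_ax\|\le2\|x-T_\lambda x\|$.

*Proof.* Both parts come from the inclusion $(x-T_\lambda x)/\lambda-Ax\in B(T_\lambda x)$.

(i) Put $t=T_\lambda x-T_\lambda y$, $r=x-y-t$ and $g=Ax-Ay$. Monotonicity of $B$ gives

$$\langle r,t\rangle\ge\lambda\langle g,t\rangle\ge\lambda\big(\alpha\|g\|^2-\|g\|\|r\|\big)\ge-\frac{\lambda}{4\alpha}\|r\|^2.$$

Now expand $\|x-y\|^2=\|t+r\|^2$.

(ii) For $z=T_\lambda x$, the inclusion says that $z=J_a\big(z+\frac a\lambda(x-z)-aAx\big)$. Hence $\|z-T_ax\|\le(1-\frac a\lambda)\|x-z\|$, and the triangle inequality gives (ii). ∎

Let $\{\gamma_n\}\subset(0,1)$ satisfy $\sum\gamma_n=\infty$. Set

$$W_0=1,\qquad W_n=\frac{W_{n-1}}{1-\gamma_n},\qquad M_n[v_j]=\frac1{W_n-1}\sum_{j=1}^n\gamma_jW_jv_j. \tag{2.1}$$

Then $W_n\uparrow\infty$. Since $\gamma_jW_j=W_j-W_{j-1}$, the mean $M_n[v_j]$ is a convex combination of $v_1,\dots,v_n$ in which the weight of each fixed term tends to zero. These means therefore preserve strong and weak limits.

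Call a sequence $\{v_n\}$ of numbers or vectors *negligible* if $M_n[\|v_j\|]\to0$. Null sequences and finite sums of negligible sequences are negligible. By the Cauchy–Schwarz inequality, $\{v_n\}$ is negligible whenever $\{\|v_n\|^2\}$ is.

**Lemma 2.2.** *Let $U:C\to H$ be nonexpansive, $p\in H$, and $\{w_n\}\subset C$ bounded. Suppose that*

$$M_n\big[\|w_j-p\|^2-\|Uw_j-p\|^2\big]\to0\quad\text{and}\quad M_n[w_j-Uw_j]\rightharpoonup0,$$

*as is the case when $\{w_n-Uw_n\}$ is negligible. If $M_n[w_j]\rightharpoonup q$ along a subsequence, then $Uq=q$.*

*Proof.* We have $q\in C$ because $C$ is closed and convex. Since $\|Uw_j-Uq\|\le\|w_j-q\|$,

$$\begin{aligned}\|q-Uq\|^2+2\langle w_j-q,q-Uq\rangle&=\|w_j-Uq\|^2-\|w_j-q\|^2\\&\le\|w_j-Uq\|^2-\|Uw_j-Uq\|^2\\&=\|w_j-p\|^2-\|Uw_j-p\|^2+2\langle w_j-Uw_j,p-Uq\rangle.\end{aligned}$$

Applying $M_n$ and passing to the limit along the subsequence gives $\|q-Uq\|^2\le0$. ∎

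## 3 Main result

**Theorem 3.1.** *Assume the hypotheses of Theorem T and one of the following conditions:*

- (R1) $x_{n+1}-x_n\rightharpoonup0$;
- (R2) $S$ *is averaged;*
- (R3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ *or* $\alpha_{n+1}/\alpha_n\to1$.

*Then $\{x_n\}$ converges strongly to $x^*=P_\Omega f(x^*)$. Conversely, this conclusion implies* (R1).

*Proof.* The converse is immediate. The set $\Omega=\operatorname{Fix}(S)\cap\operatorname{Fix}(T_a)$ is nonempty, closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p=x^*$. It satisfies

$$\langle f(p)-p,q-p\rangle\le0,\qquad q\in\Omega. \tag{3.1}$$

Let $w_n\in C$ be the argument of $S$ in (1.2), so that $x_{n+1}=Sw_n$. Put

$$t_n=T_{\lambda_n}x_n,\qquad s_n=\|x_n-p\|^2,\qquad\gamma_n=(1-k)\alpha_n,$$

and form the means (2.1) with these $\gamma_n$.

*Step 1: the telescoped inequality.* Since $J_{\lambda_n}$ and $T_{\lambda_n}$ are nonexpansive, the resolvent term in (1.2) differs from $t_n$ by at most $\|e_n\|+\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Thus

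$$w_n-p=\alpha_n\big(f(x_n)-f(p)\big)+(1-\alpha_n)(t_n-p)+\alpha_nu_n,\qquad u_n\to f(p)-p. \tag{3.2}$$

Consequently

$$\|x_{n+1}-p\|\le\|w_n-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\frac{\|u_n\|}{1-k}.$$

By induction, $\{x_n\}$ is bounded. Hence $\{t_n\}$ and $\{w_n\}$ are bounded, and $w_n-t_n\to0$.

Apply $\|v+h\|^2\le\|v\|^2+2\langle h,v+h\rangle$ to (3.2) with $h=\alpha_nu_n$. Convexity of $\|\cdot\|^2$, the inequality $k^2\le k$ and Lemma 2.1(i) give

$$s_{n+1}+d_n\le(1-\gamma_n)s_n+2\alpha_n\langle u_n,w_n-p\rangle, \tag{3.3}$$

where

$$d_n=\Delta_n+c(1-\alpha_n)\|x_n-t_n\|^2,\qquad\Delta_n=\|w_n-p\|^2-\|Sw_n-p\|^2\ge0.$$

After multiplication by $W_n$, inequality (3.3) telescopes, because $(1-\gamma_n)W_n=W_{n-1}$. Summing and dividing by $W_n-1$, we obtain

$$s_{n+1}+M_n[d_j/\gamma_j]\le\frac2{1-k}\big\langle f(p)-p,\,M_n[w_j]-p\big\rangle+o(1). \tag{3.4}$$

*Step 2: the weak limit.* The right side of (3.4) is bounded above by a constant $K$. Hence $\limsup_nM_n[d_j]\le K\sup_{j\ge m}\gamma_j$ for every $m$, so $\{d_n\}$ is negligible. Since $\inf(1-\alpha_n)>0$, the sequences $\{\Delta_n\}$, $\{x_n-t_n\}$ and $\{w_n-x_n\}$ are negligible. So is $\{w_n-T_aw_n\}$, because Lemma 2.1 gives

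$$\|w_n-T_aw_n\|\le2\|w_n-x_n\|+2\|x_n-t_n\|.$$

It now suffices to prove that

$$M_n[w_j-Sw_j]\rightharpoonup0,\quad\text{or equivalently}\quad M_n[x_j-x_{j+1}]\rightharpoonup0. \tag{3.5}$$

Indeed, choose a subsequence along which $s_{n+1}$ tends to its upper limit and $M_n[w_j]$ converges weakly to some $q$. Given (3.5), Lemma 2.2 applies to both $U=T_a$ and $U=S$, so $q\in\Omega$. Then (3.4) and (3.1) yield $\limsup s_n\le0$.

*Step 3: verification of (3.5).* Under (R1), it holds because the means preserve weak limits.

Under (R2), write $S=(1-\beta)I+\beta N$. Then $Np=p$, and expanding $\|Sw_n-p\|^2$ gives $\Delta_n\ge\frac{1-\beta}\beta\|w_n-Sw_n\|^2$. Thus $\{w_n-Sw_n\}$ is negligible.

Under (R3), set $\gamma_0=0$. Summation by parts gives

$$M_n[x_j-x_{j+1}]=M_n\Big[\Big(1-\frac{\gamma_{j-1}}{\gamma_j}+\gamma_{j-1}\Big)x_j\Big]-\frac{W_n}{W_n-1}\gamma_nx_{n+1}.$$

So we only need $\{1-\gamma_{n-1}/\gamma_n\}$ to be negligible. If $\alpha_{n+1}/\alpha_n\to1$, it is a null sequence. If $\sum|\alpha_{n+1}-\alpha_n|<\infty$, dominated convergence gives

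$$M_n\big[|1-\gamma_{j-1}/\gamma_j|\big]=\sum_{j=1}^n\frac{W_j}{W_n-1}|\gamma_j-\gamma_{j-1}|\to0.\qquad∎$$

The additional condition in Theorem 3.1 cannot be omitted.

**Example 3.2 (Theorem T is false).** Take $H=C=\mathbb R$, $A=B=0$, $\alpha=1$, $Sx=-x$ and $f\equiv2$. Let $\lambda_n=\frac12$, $\theta_n=0$, $e_n=0$, $x_0=x_1=-1$, and

$$\alpha_n=\frac1{2n}\quad(n\text{ odd}),\qquad\alpha_n=\frac3{2n+1}\quad(n\text{ even}).$$

All hypotheses of Theorem T hold, and $\Omega=\{0\}$. The iteration reads

$$x_{n+1}=-x_n-\alpha_n(2-x_n).$$

If $n$ is odd and $x_n=-1$, then

$$x_{n+1}=1-\frac3{2n},\qquad x_{n+2}=-1+\frac3{2n}-\frac3{2n+3}\cdot\frac{2n+3}{2n}=-1.$$

Thus $x_{2m+1}=-1$ for all $m$, whereas $x_{2m}\to1$. The sequence diverges, and neither of its cluster points lies in $\Omega$.

**Remark 3.3.** The proof of Theorem 3.1 uses neither $\sum\|e_n\|<\infty$ nor the upper bound on $\theta_n$. Every nonincreasing sequence $\{\alpha_n\}$ satisfies (R3). For an arbitrary sequence satisfying (C1), replacing $S$ by $(I+S)/2$ in (1.2) secures (R2) and changes neither $\Omega$ nor $x^*$.

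The argument in [1] breaks down at its equation (3.8), where $x_{n_i}-Sx_{n_i}\to0$ is inferred from $x_{n_i+1}-Sx_{n_i}\to0$. The reason given is NST-condition (II), which is listed there as Lemma 2.8(ii). That condition is an assumption on a mapping [18], and nonexpansive mappings need not satisfy it. In Example 3.2 we have $x_{n+1}-Sx_n\to0$, but $|x_n-Sx_n|\to2$.

One might instead read the condition as an unstated hypothesis of Theorem T. The following supplement proves the theorem under that reading too.

**Proposition 3.4.** *Assume the hypotheses of Theorem T. Suppose also that every bounded sequence $\{z_n\}\subset C$ with $z_{n+1}-Sz_n\to0$ satisfies $z_n-Sz_n\to0$. Then $x_n\to x^*$.*

*Proof.* By Steps 1 and 2, it suffices to show that $\{w_n-Sw_n\}$ is negligible. Translate so that $p=0$. For $\tau\in[0,1]$, nonexpansiveness gives the standard estimate

$$\begin{aligned}\|S(\tau w_n)-\tau Sw_n\|^2&=\tau\|S(\tau w_n)-Sw_n\|^2+(1-\tau)\|S(\tau w_n)\|^2-\tau(1-\tau)\|Sw_n\|^2\\&\le\tau(1-\tau)\Delta_n\le d_n.\end{aligned}$$

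Also, $\|w_{n+1}-Sw_n\|=\|w_{n+1}-x_{n+1}\|\le O(\sqrt{d_{n+1}})+o(1)$.

Fix $\varepsilon>0$. We claim that, for some $m\ge1$,

$$\|w_n-Sw_n\|\le\varepsilon+m\sum_{|i|\le m}d_{n+i}\quad\text{for all large }n. \tag{3.6}$$

Otherwise, choose increasing indices $n_m>m$ that violate the inequality for $m$ and for which the intervals $I_m=[n_m-m,n_m+m]$ are disjoint. The left side of (3.6) is bounded, so $d_n=O(1/m)$ uniformly on $I_m$.

Let $\tau_n=1-|n-n_m|/m$ on $I_m$ and $\tau_n=0$ outside these intervals. Put $z_n=\tau_nw_n\in C$. Then

$$z_{n+1}-Sz_n=(\tau_{n+1}-\tau_n)w_{n+1}+\tau_n(w_{n+1}-Sw_n)+\big(\tau_nSw_n-S(\tau_nw_n)\big).$$

The first term tends to zero. The other two vanish unless $n$ and $n+1$ lie in the same $I_m$, so they tend to zero by the preceding estimates. However, $\|z_{n_m}-Sz_{n_m}\|>\varepsilon$. This contradicts the hypothesis and proves (3.6).

Fix an integer $i$, and set $d_j=0$ for $j\le0$. Inequality (3.4) gives $\sum_{j=1}^nW_jd_j=O(W_n)$. Since $W_{j+i}/W_j\to1$, we also have $\sum_{j=1}^nW_jd_{j+i}=O(W_n)$. As in Step 2, it follows that $\{d_{n+i}\}_n$ is negligible. Taking means in (3.6) now gives $\limsup_nM_n[\|w_j-Sw_j\|]\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

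## 4 Applications

We revisit the four applications in [1]. Example 3.2 also refutes Theorems 4.1, 4.4 and 4.6 there, on taking $A=0$, $T=I$ and $F=G=0$, respectively.

### 4.1 Variational inequalities, strict pseudocontractions and convex minimization

The three refuted statements correspond to the following choices in (1.2). The standard facts about these operators can be found in [19].

(a) Let $A$ be $\alpha$-inverse strongly monotone and $B$ the normal cone operator of $C$. Then $J_\lambda=P_C$. Put
$$Z=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

(b) Keep this $B$, and let $A=I-T$, where $T:H\to H$ is a $\beta$-strict pseudocontraction with $\beta\in[0,1)$. Equivalently, $A$ is $\alpha$-inverse strongly monotone with $\alpha=(1-\beta)/2$. Put $Z=C\cap\operatorname{Fix}(T)$.

(c) Let $C=H$, $A=\nabla F$ and $B=\partial G$. Here $F,G:H\to\mathbb R$ are convex, $F$ has a $(1/L)$-Lipschitz gradient, and $G$ is lower semicontinuous. Then $B$ is maximal monotone, and the Baillon–Haddad theorem says that $A$ is $\alpha$-inverse strongly monotone with $\alpha=L$. Put $Z=\operatorname{argmin}(F+G)$.

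**Theorem 4.1.** *In any of the settings* (a)–(c)*, let $S$, $f$ and the parameters be as in Theorem T, and suppose that $\Omega=\operatorname{Fix}(S)\cap Z\ne\emptyset$. If one of* (R1)–(R3) *holds, then the sequence* (1.2) *converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* By Theorem 3.1, we only need $(A+B)^{-1}(0)=Z$. This is the definition of the normal cone in (a) and the optimality condition in (c). In (b), the inclusion $Z\subset(A+B)^{-1}(0)$ is clear. Conversely, take $z\in Z$. Any zero $x$ of $A+B$ lies in $C$ and satisfies $\alpha\|Ax\|^2\le\langle Ax,x-z\rangle\le0$, so $x\in Z$. ∎

### 4.2 Split feasibility problem

The convergence assertion of [1, Theorem 4.9] needs no additional hypothesis.

**Theorem 4.2.** *Let $L$ be a nonzero bounded linear operator from $H$ to a real Hilbert space $H'$, and let $Q\subset H'$ be closed and convex with $\Gamma=C\cap L^{-1}(Q)\ne\emptyset$. Let $f:H\to H$ be a contraction and $x_0,x_1\in H$. With $y_n$ as in* (1.2)*, define*

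$$x_{n+1}=P_C\Big(\alpha_nf(x_n)+(1-\alpha_n)\big(y_n-\lambda_nL^*(I-P_Q)Ly_n+e_n\big)\Big).$$

*If the parameters are as in Theorem T with $\alpha=\|L\|^{-2}$, then $x_n\to x^*=P_\Gamma f(x^*)$.*

*Proof.* Put $A=L^*(I-P_Q)L$. Since $I-P_Q$ is firmly nonexpansive,

$$\langle Ax-Ay,x-y\rangle\ge\|(I-P_Q)Lx-(I-P_Q)Ly\|^2\ge\|L\|^{-2}\|Ax-Ay\|^2.$$

Taking $y\in\Gamma$ also shows that $A^{-1}(0)=L^{-1}(Q)$. Apply Theorem 3.1 on the whole space with $B=0$ and $S=P_C$. Condition (R2) holds because $2P_C-I$ is nonexpansive. ∎

## 5 Conclusion

Conditions (C1)–(C4) do not ensure convergence of (1.2) for a general nonexpansive mapping $S$. Under the hypotheses of Theorem T, strong convergence to $x^*$ is equivalent to $x_{n+1}-x_n\rightharpoonup0$. Conditions (R2) and (R3) are sufficient and can be checked before the iteration is run. All three cases follow from the telescoped inequality (3.4).
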